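# Near-Linear Reformulations of Robust Expected Utility with Equally Likely Scenarios and Arbitrary Break Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Mehrotra (2012) maximize the worst expected utility over a set of risk-averse utility functions. With $M$ scenarios, a piecewise linear specification on $L$ intervals, and $m$ general conditions, their linear program has more than $ML$ variables. We ask how large such a program has to be. For equally likely scenarios and arbitrary real break points, we give an exact reformulation of size $O(M\log L+L\log^2L+m)$. Probabilities proportional to $B$-bit integers cost at most a further factor of order $B$. The construction repeatedly merges the outcomes with the break points and averages adjacent pairs. For any break points, some utility set requires $M\log_2(L+1)$ inequalities, so the term $M\log L$ cannot be improved. When $M\ge\max\{9,L+3\}$, reformulations that treat equally likely scenarios symmetrically can require $(M-1)L/2$ inequalities.

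**Key Words:** Utility Function, Robust Optimization, Stochastic Dominance, Extended Formulation, Merging Network

## 1 Introduction

A questionnaire seldom identifies a single utility function. Hu and Mehrotra (2012) therefore judge a decision by the least favorable member of a set $\mathcal U$ of risk-averse utilities. With scenario probabilities $p_1,\dots,p_M>0$, their problem is

$$\max_{x\in\mathcal X}\rho(\xi(x)),\qquad \rho(\xi):=\min_{u\in\mathcal U}\sum_{k=1}^M p_k\,u(\xi_k), \tag{1.1}$$

where $\xi_k(x)\in[0,\theta]$ is the outcome of decision $x$ in scenario $k$. When $\mathcal U$ is specified on $L$ intervals, their Theorem 3.1 expresses $\rho$ by a linear program with a nonnegative variable $\lambda_{kj}$ for every scenario $k$ and break point $t_j$. An accurate model needs both $M$ and $L$ to be large. In this paper we ask whether the product $ML$ is necessary.

The same product appears in related models. Examples are the preference robust programs of Armbruster and Delage (2015) and the second order dominance formulations of Dentcheva and Ruszczyński (2003) and Luedtke (2008). Luedtke's formulation has few rows, but it keeps $ML$ nonnegative variables. Lakshmanan et al. (2025) give a recent comparison of constraint counts. Cutting plane methods (e.g., Rudolf and Ruszczyński (2008)) avoid building these programs, but they do not provide smaller ones.

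Extended formulations help in two special cases. First, Goemans (2015) described the permutahedron by $O(M\log M)$ inequalities using a sorting network; see also Kaibel and Pashkovich (2011). This handles dominance of equally likely scenarios over a fixed benchmark. In (1.1), however, sorting leaves the main task undone, since each sorted outcome may still fall in any of the $L$ intervals.

Second, if $\mathcal U$ consists of one known function, its graph can be modeled as a polygon in each scenario. Regular $L$-gons need only $O(\log L)$ inequalities (Ben-Tal and Nemirovski (2001)), and $O(L^{2/3})$ suffice for every $L$-gon (Shitov (2014)). Generic ones need at least $\sqrt{2L}$ (Fiorini et al. (2012)), so this approach cannot in general go below order $M\sqrt L$. For a general set $\mathcal U$, we know of no earlier reformulation of size $o(ML)$.

### 1.1 The Utility Set and the Size of a Reformulation

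Let $\mathfrak U_2$ be the set of continuous nondecreasing concave functions on $[0,\theta]$ with $u(0)=0$ and $u(\theta)=1$. Following Hu and Mehrotra (2012), let

$$\mathcal U:=\Big\{u\in\mathfrak U_2 \;\Big|\; \underline a\le u'\le\overline a \text{ a.e.},\ \ \underline b\le u\le\overline b,\ \ \int\varphi^i\,du\le c_i,\ i=1,\dots,m\Big\}. \tag{1.2}$$

Any of the bounds may be absent. We assume throughout that $\mathcal U$ is nonempty and has a *piecewise linear specification*. This means that there are real break points $0=t_0<t_1<\dots<t_L=\theta$, with $L\ge2$, such that $\underline a$, $\overline a$, $\varphi^i$ are constant on each $(t_{j-1},t_j)$ and $\underline b$, $\overline b$ are affine on each $[t_{j-1},t_j]$.

Nothing is assumed about the spacing of the break points. This matters in the model at hand, where they include elicited certainty equivalents and intersections of tangents to a utility bound.

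A *formulation* of a set is a system of linear equations and inequalities, possibly with auxiliary variables, whose solutions project onto that set. Its *size* is the number of inequalities, including sign constraints. We study formulations of

$$\mathcal H:=\{(\xi,\vartheta)\in[0,\theta]^M\times\mathbb R \mid \vartheta\le\rho(\xi)\}. \tag{1.3}$$

If $\mathcal X$ is a polyhedron and $\xi(\cdot)$ is affine, each such formulation turns (1.1) into a linear program.

We call the probabilities *$B$-bit* if $p_k=q_k/Q$ for positive integers $q_k<2^B$, where $Q=\sum_kq_k$. Equally likely scenarios, as in a sample average approximation or a historical data set, have $B=1$.

### 1.2 Contributions and Organization of this Paper

Section 2 reduces (1.1) to the expected shortfalls at the break points. It then describes an operation on sorted lists, merging followed by pairwise averaging, from which all these shortfalls can be recovered.

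Section 3 shows that the operation remains exact after its comparisons are relaxed to linear inequalities. For $B$-bit probabilities, this gives a formulation of $\mathcal H$ of size

$$O\big(B(M\log L+L\log^2L)+m\big).$$

The constant is absolute. In particular, it does not depend on the precision or the spacing of the break points.

Section 4 gives two lower bounds. The first shows that the term $M\log L$ is necessary. The second shows that, for $M\ge\max\{9,L+3\}$ equally likely scenarios, order $ML$ is necessary in the worst case if the scenarios are treated symmetrically, as they are in the original program. Section 5 applies the results to a known utility function, stochastic dominance, and conditional value-at-risk.

We borrow several tools. The relaxed comparator and the face-counting bound are from Goemans (2015). The symmetry argument adapts Yannakakis (1991) and Pashkovich (2014). Merging sorted lists and retaining every second entry is familiar from limited-storage selection (Munro and Paterson (1980)) and fractional cascading (Chazelle and Guibas (1986)). The new step is to reinsert the break points in every round and average the pairs, which loses no shortfall information and survives linear relaxation.

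## 2 Shortfalls and Sorted Lists

In this section we isolate the part of (1.1) that causes the product $ML$, and motivate our treatment of it with an example.

### 2.1 Shortfall Representation of the Robust Utility

The following reduction uses the interpolation argument in Theorem 3.1 of Hu and Mehrotra (2012).

**Proposition 2.1** *There are a matrix $A$ with $O(L+m)$ rows and $L$ columns, a tridiagonal matrix $D$, and a vector $d$ with the following property. For $\xi\in[0,\theta]^M$, we have $\vartheta\le\rho(\xi)$ if and only if some $h$ and $\lambda$ satisfy*

$$\vartheta\le1-d^T\lambda,\qquad A^T\lambda=D^Th,\qquad\lambda\ge0, \tag{2.1}$$

$$h_j\ge\sum_{k=1}^Mp_k(t_j-\xi_k)^+,\qquad j=1,\dots,L. \tag{2.2}$$

Proof: Let $\hat u$ be the linear interpolant of $u\in\mathcal U$ at the break points. Then $\hat u\in\mathfrak U_2$ and $\hat u\le u$. Each slope of $\hat u$ is an average of $u'$ over one interval, so the marginal bounds still hold. The bounds $\underline b$ and $\overline b$ hold at the break points, and hence between them. The integrals in (1.2) are unchanged. Thus $\hat u\in\mathcal U$, and it suffices to minimize over interpolants.

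Write $w_j=\hat u(t_j)$, with $w_0=0$, and let $\gamma_j=(w_j-w_{j-1})/(t_j-t_{j-1})$ and $\gamma_{L+1}=0$. Define $(Dw)_j=\gamma_j-\gamma_{j+1}$. Membership in $\mathcal U$ amounts to $Dw\ge0$, $w_L=1$, the bounds on $\gamma_j$ and $w_j$, and $m$ further linear inequalities. These conditions define a nonempty polytope $\{w\mid Aw\le d\}$.

Comparing slopes and the values at $\theta$ gives

$$\hat u(\tau)=1-\sum_{j=1}^L(Dw)_j\,(t_j-\tau)^+,\qquad\tau\in[0,\theta].$$

Since $Dw\ge0$ on the polytope, every $h$ satisfying (2.2) has

$$\rho(\xi)\ge1-\max\{h^TDw\mid Aw\le d\},$$

with equality when (2.2) is tight. Linear programming duality now gives (2.1). □

System (2.1) is small. The product $ML$ arises only from the positive parts in (2.2).

### 2.2 Motivation and Interpretation of Merging and Averaging

Let $t=(t_1,\dots,t_L)$ be any nondecreasing list of reals. For a list $y$ of any length, define

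$$H_j(y):=\sum_k(t_j-y_k)^+,\qquad g_j:=H_j(t)=\sum_{l=1}^j(t_j-t_l).$$

For sorted $y$, the shortfall $H_j(y)$ is the largest of the sums $\sum_{k\le i}(t_j-y_k)$. The difficulty is that the maximizing index $i$ can be anywhere. We replace $y$ by a list for which this index is nearly known.

**Proposition 2.2** *Let $y$ be a list of length $n$, and let $v$ be the nondecreasing list formed by the $n+L$ entries of $y$ and $t$. Set*

$$y'_i:=\tfrac12(v_{2i-1}+v_{2i}),\qquad i=1,\dots,\lfloor(n+L)/2\rfloor.$$

*Then $y'$ is nondecreasing, and $2H_j(y')=H_j(y)+g_j$ for every $j$.*

Proof: The list $y'$ is nondecreasing because $v$ is. Since $t_j$ is an entry of $v$, no pair has $v_{2i-1}<t_j<v_{2i}$. Hence $(t_j-\cdot)^+$ is affine between the two members of each pair, and

$$2(t_j-y'_i)^+=(t_j-v_{2i-1})^++(t_j-v_{2i})^+.$$

An unpaired last entry is at least $t_L$ and contributes nothing to $H_j(v)$. Summing over $i$ gives $2H_j(y')=H_j(v)=H_j(y)+g_j$. □

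If $i$ entries of $y$ lie below $t_j$, then about $(i+j)/2$ entries of $y'$ do. Each round therefore halves the distance between the maximizing index and $j$. After logarithmically many rounds, only the indices $j-1$ and $j$ have to be examined.

**Example 2.3** *Four outcomes and three break points.*

Let $t=(4,12,28)$ and $\xi=(0,8,16,24)$, so that $g=(0,8,40)$. The first round merges to $(0,4,8,12,16,24,28)$ and averages to $(2,10,20)$. The second merges to $(2,4,10,12,20,28)$ and averages to $y=(3,11,24)$.

The sums $\sum_{k\le j}(t_j-y_k)$ are $1$, $10$, and $46$. Undoing the two rounds gives

$$4\,(1,10,46)-3\,(0,8,40)=(4,16,64),$$

and these are the shortfalls $H_1(\xi)$, $H_2(\xi)$, $H_3(\xi)$. □

## 3 A Reformulation of Near-Linear Size

We now express the rounds of Section 2.2 by linear constraints. We first recall two facts about networks.

A *comparator* acts on an ordered pair of wires. It puts the smaller of their values on the first wire and the larger on the second. A *network* is a fixed sequence of comparators whose outputs are read in a fixed order. A *sorting network* sorts every input. A *merging network* sorts every input that consists of two nondecreasing lists of prescribed lengths.

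**Lemma 3.1 (Ajtai et al. (1983); Batcher (1968))** *For $n\ge2$ there is a sorting network on $n$ wires with $O(n\log n)$ comparators. For any two list lengths with sum $n$, there is a merging network with $O(n\log n)$ comparators.*

In a *relaxed run* of a network, a comparator with inputs $(\alpha,\beta)$ may produce any outputs $(\alpha',\beta')$ with

$$\alpha'\le\alpha,\qquad\alpha'\le\beta,\qquad\alpha'+\beta'=\alpha+\beta. \tag{3.1}$$

The ordinary run is one of the relaxed runs. We write $y\in\mathrm{Sort}(\xi)$ and $v\in\mathrm{Merge}(y,t)$ for the linear systems obtained by imposing (3.1) at every comparator of a sorting or merging network. The next lemma is the argument of Goemans (2015), in the form we need.

**Lemma 3.2** *Let $S$ be a set of input wires. Suppose that the network sorts the vector equal to $0$ on $S$ and $1$ elsewhere. Then every relaxed run with input $x$ and output $v$ satisfies*

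$$\sum_{k=1}^{|S|}v_k\le\sum_{k\in S}x_k.$$

Proof: Alongside the relaxed run, perform the ordinary run on the zero-one vector, and mark the wires that carry a zero. Consider the sum of the relaxed values on the marked wires.

A comparator with no marked input or two marked inputs preserves this sum. If exactly one input is marked, the mark passes to the first output, and (3.1) shows that the sum does not increase. At the end, the marked wires are the first $|S|$ outputs. □

The input $x$ need not be sorted in this lemma, even for a merging network.

Fix $n\ge L$ and let

$$r:=\lceil\log_2n\rceil,\qquad n_0:=n,\qquad n_{s+1}:=\lfloor(n_s+L)/2\rfloor.$$

Then $n_s=L+\lfloor(n-L)/2^s\rfloor$, and in particular $n_r=L$. With auxiliary vectors $y^s\in\mathbb R^{n_s}$ and $v^s\in\mathbb R^{n_s+L}$, consider the system

$$
\begin{aligned}
&y^0\in\mathrm{Sort}(\xi), &&&&(3.2a)\\
&v^s\in\mathrm{Merge}(y^s,t), &&s=0,\dots,r-1, &&(3.2b)\\
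&2y_i^{s+1}=v_{2i-1}^s+v_{2i}^s, &&s=0,\dots,r-1,\ \ i=1,\dots,n_{s+1}, &&(3.2c)\\
&h_j+(2^r-1)g_j\ge2^r\sum_{k=1}^i(t_j-y_k^r),\quad &&j=1,\dots,L,\ \ i\in\{j-1,j\}. &&(3.2d)
\end{aligned}
$$

Since $g_j=\sum_{l\le j}(t_j-t_l)$, the system is linear jointly in $\xi$, $t$, $h$, and the auxiliary variables.

In a relaxed run, $v^s$ need not be sorted or contain the break points, so Proposition 2.2 no longer applies. Averaging could then seem to hide some of the shortfall. The following theorem rules this out.

**Theorem 3.3** *Let $n\ge L$, $\xi\in\mathbb R^n$, $h\in\mathbb R^L$, and $t_1\le\dots\le t_L$. System (3.2) has a solution if and only if $h_j\ge H_j(\xi)$ for $j=1,\dots,L$.*

Proof: Suppose first that $h_j\ge H_j(\xi)$ for all $j$. Use the ordinary run of every network. By induction and Proposition 2.2, each $y^s$ is nondecreasing and $2H_j(y^{s+1})=H_j(y^s)+g_j$. Hence

$$2^rH_j(y^r)=H_j(\xi)+(2^r-1)g_j.$$

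Each sum on the right of (3.2d) is at most $H_j(y^r)$, so (3.2d) holds.

Conversely, take any solution of (3.2) and fix $j$. Let $S=\{k\mid\xi_k<t_j\}$, and define

$$i_0:=|S|,\qquad i_{s+1}:=\lfloor(i_s+j)/2\rfloor,\qquad\Delta_s:=\sum_{k=1}^{i_s}(t_j-y_k^s).$$

By induction $0\le i_s\le n_s$, so these sums are well defined. Lemma 3.2, applied to (3.2a) and $S$, gives $\Delta_0\ge H_j(\xi)$.

For $s<r$, put $j':=2i_{s+1}-i_s$, which is either $j-1$ or $j$. In both cases

$$\sum_{l=1}^{j'}(t_j-t_l)=g_j,$$

because the term with $l=j$ is zero.

Apply Lemma 3.2 to (3.2b), choosing the first $i_s$ wires of $y^s$ and the first $j'$ wires of $t$. The corresponding zero-one input consists of two nondecreasing lists, so the network sorts it. Exactly $2i_{s+1}$ wires are chosen. Using (3.2c), we obtain

$$2\Delta_{s+1}=\sum_{k=1}^{2i_{s+1}}(t_j-v_k^s)\ \ge\ \sum_{k=1}^{i_s}(t_j-y_k^s)+\sum_{l=1}^{j'}(t_j-t_l)=\Delta_s+g_j.$$

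Equivalently, $2(\Delta_{s+1}-g_j)\ge\Delta_s-g_j$. After $r$ rounds,

$$2^r\Delta_r\ge\Delta_0+(2^r-1)g_j\ge H_j(\xi)+(2^r-1)g_j. \tag{3.3}$$

It remains to locate $i_r$. The recursion gives $i_r-j=\lfloor(i_0-j)/2^r\rfloor$, and

$$-2^r\le-L\le i_0-j\le n-1<2^r.$$

Thus $i_r\in\{j-1,j\}$. Constraint (3.2d) with $i=i_r$, together with (3.3), yields $h_j\ge H_j(\xi)$. □

We next count the constraints and allow unequal probabilities. The break points may even be variables.

**Theorem 3.4** *For $B$-bit probabilities and $L\ge2$, the set*

$$\mathcal S:=\Big\{(\xi,t,h)\in\mathbb R^M\times\mathbb R^L\times\mathbb R^L\ \Big|\ t_1\le\dots\le t_L,\ \ h_j\ge\sum_{k=1}^Mp_k(t_j-\xi_k)^+\text{ for all }j\Big\}$$

*has a formulation with $O(B(M\log L+L\log^2L))$ variables, constraints, and nonzero coefficients.*

Proof: We have $n_s+L\le2n$ and $\sum_{s<r}(n_s+L)\le2n+2rL$. By Lemma 3.1, system (3.2) uses $O((n+L\log n)\log n)$ comparators. Each contributes a constant number of variables, constraints, and coefficients. Equations (3.2c) fit within the same bound. After introducing running sums of $t$ and $y^r$, constraints (3.2d) need $O(L)$ coefficients.

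Choose $n=L\lceil\log_2L\rceil$. One copy of (3.2) then costs $O(n\log L)$.

For $e=0,\dots,B-1$, let $K_e$ be the set of scenarios $k$ for which the binary expansion of $q_k$ contains $2^e$. Split $K_e$ into $\lceil|K_e|/n\rceil$ blocks of at most $n$ scenarios. Complete each block to length $n$ with dummy outcomes equal to $t_L$, which have no shortfall.

Introduce one copy of (3.2) for each block $I$ of each $K_e$, with shortfall vector $h^{e,I}$. Impose $t_1\le\dots\le t_L$ and

$$Qh_j\ge\sum_{e=0}^{B-1}2^e\sum_Ih_j^{e,I},\qquad j=1,\dots,L.$$

By Theorem 3.3, the least possible value of the right side is $\sum_kq_k(t_j-\xi_k)^+$, and it is attained for all $j$ simultaneously. The system is therefore a formulation of $\mathcal S$. There are at most $B(M/n+1)$ blocks, so the total cost is $O(B(M+n)\log L)$. □

**Corollary 3.5** *Let $\mathcal U$ have a piecewise linear specification with arbitrary real break points, and let the probabilities be $B$-bit. Then $\mathcal H$ has a formulation with*

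$$O\big(B(M\log L+L\log^2L)+m\big)$$

*variables and constraints.*

Proof: Fix $t$ in Theorem 3.4 and use the resulting system in place of (2.2). Add (2.1) and the bounds $0\le\xi_k\le\theta$. □

**Remark 3.6** *The construction has three simple variants.*

1. *If the functions $\xi_k(x)$ are concave and $\mathcal X$ is convex, impose $\xi_k\le\xi_k(x)$. Since $\rho$ is nondecreasing, this gives a convex program equivalent to (1.1).*
2. *The network of Ajtai et al. has a very large constant. Batcher's sorting network, with blocks of length $n=L$, gives the slightly weaker bound $O(B(M+L)\log^2L+m)$ with a small constant.*
3. *Arbitrary real probabilities are covered only approximately. For $0<\varepsilon\le1/2$, take $q_k=\lceil p_kM/\varepsilon\rceil$, so that $B=O(\log(M/\varepsilon))$. Then $q_k/Q\ge p_k/(1+\varepsilon)$, and the total variation error is at most $\varepsilon$. Since $0\le u\le1$, the function $\rho$ changes by at most $\varepsilon$.*

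## 4 Lower Bounds on the Size of a Reformulation

We first show that the term $M\log L$ is needed even when there is no ambiguity. A single piecewise linear utility $u$ is obtained in (1.2) by taking $\underline b=\overline b=u$.

**Theorem 4.1** *Let $\mathcal U=\{u\}$, where $u$ is affine on each of the $L$ intervals and its slopes are distinct. Every formulation of $\mathcal H$ has size at least $M\log_2(L+1)$.*

Proof: Let $\xi\in\{t_0,\dots,t_L\}^M$. For each $k$, choose a slope $\gamma_k$ such that $\xi_k$ is the unique maximizer of $u(\tau)-\gamma_k\tau$ on $[0,\theta]$. Then $(\xi,\rho(\xi))$ is the unique maximizer of $\vartheta'-\sum_kp_k\gamma_k\xi'_k$ over $(\xi',\vartheta')\in\mathcal H$. Hence $\mathcal H$ has at least $(L+1)^M$ vertices.

Their preimages are distinct faces of the feasible set of any formulation. A system with $N$ inequalities has at most $2^N$ nonempty faces. □

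For the rest of this section, the scenarios are equally likely. Call a formulation of $\mathcal H$ *symmetric* if each permutation $\sigma$ of the scenarios extends to a bijection of the feasible set that applies $\sigma$ to $\xi$, preserves $\vartheta$, and applies a fixed permutation to the slacks of the inequalities. The program of Hu and Mehrotra is symmetric, since one can permute the index $k$ in $\lambda_{kj}$.

Pashkovich (2014) proved a quadratic lower bound for symmetric formulations of the permutahedron. We adapt his approach to outcomes with repeated values. It relies on the following fact.

**Lemma 4.2 (from Theorem 5.2B in Dixon and Mortimer (1996))** *Let $M\ge9$. Every subgroup of the symmetric group on $\{1,\dots,M\}$ of index less than $M(M-1)/2$ contains, for some $k$, all even permutations that fix $k$.*

**Theorem 4.3** *Let there be $M\ge\max\{9,L+3\}$ equally likely scenarios. For any break points, there is a utility set (1.2), given by a single general condition, for which every symmetric formulation of $\mathcal H$ has size at least $(M-1)L/2$.*

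Proof: We first construct the utility set. Choose $\hat\xi\in\{t_0,\dots,t_L\}^M$ in which every $t_j$ occurs. Regard it as a lottery with equally likely entries, and let $\mu$ be its mean. For $1\le j<L$,

$$\beta_j:=\mathbb E[\min\{\hat\xi/t_j,1\}]>\mu/\theta.$$

Put $\beta=\min_{1\le j<L}\beta_j$, and let

$$\mathcal U:=\{u\in\mathfrak U_2\mid\mathbb E[u(\hat\xi)]\ge\beta\}.$$

By the complementary relationship in Proposition 2.1 of Hu and Mehrotra (2012), this condition reads $\int F_{\hat\xi}\,du\le1-\beta$, where $F_{\hat\xi}$ is the c.d.f. of $\hat\xi$. It is therefore a general condition with a step function.

Let $P$ be the set of $\xi\in[0,\theta]^M$ with mean $\mu$ and $\rho(\xi)\ge\beta$. It contains the set $V$ of all rearrangements of $\hat\xi$. For $1\le j<L$, choose $\epsilon_j\in(0,1]$ such that

$$u_j(\tau):=\epsilon_j\min\{\tau/t_j,1\}+(1-\epsilon_j)\tau/\theta$$

satisfies $\mathbb E[u_j(\hat\xi)]=\beta$. Then $u_j\in\mathcal U$.

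For $\xi\in P$, the inequality $\mathbb E[u_j(\xi)]\ge\mathbb E[u_j(\hat\xi)]$ and the equality of means give $H_j(\xi)\le H_j(\hat\xi)$. For $j=L$, the same conclusion follows from the means alone.

Let $m_j$ be the number of entries of $\hat\xi$ below $t_j$, so that $1\le m_j\le M-1$ for $j=1,\dots,L$. Since $\sum_{k\in S}(t_j-\xi_k)\le H_j(\xi)$, we have

$$\psi_S(\xi):=\sum_{k\in S}\xi_k-\sum_{k:\,\hat\xi_k<t_j}\hat\xi_k\ \ge0\qquad\text{for }\xi\in P,\ |S|=m_j. \tag{4.1}$$

Now take a symmetric formulation of size $N$. We may assume $N<M(M-1)/2$, since otherwise the claim holds. Add the equations $\vartheta=\beta$ and $\sum_k\xi_k=M\mu$. Let $Z$ be the set of pairs $(\xi,z)$, where $z\in\mathbb R^N$ is the slack vector of a feasible point with outcome vector $\xi$. The set $Z$ is the intersection of an affine subspace with $\{z\ge0\}$, and it projects onto $P$.

The pairs $(\sigma,\kappa)$ of coordinate permutations that preserve $Z$ form a group $G$. By symmetry, every $\sigma$ occurs in some pair. For $\xi\in V$, choose $z^0(\xi)$ with $(\xi,z^0(\xi))\in Z$, and set

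$$z(\xi):=\frac1{|G|}\sum_{(\sigma,\kappa)\in G}\kappa^{-1}z^0(\sigma\xi).$$

Convexity gives $(\xi,z(\xi))\in Z$. Moreover, $z(\sigma\xi)=\kappa z(\xi)$ for every $(\sigma,\kappa)\in G$.

It follows that each coordinate function $z_\ell$ on $V$ has an orbit of size at most $N$ under permutations of the scenarios. By Lemma 4.2, it is invariant under the even permutations fixing some scenario $k(\ell)$.

Any two members of $V$ that agree at $k(\ell)$ are related by such an even permutation. Indeed, among the other $M-1\ge L+2$ entries two are equal, and exchanging them corrects the parity. Hence

$$z_\ell(\xi)=f_\ell(\xi_{k(\ell)}),\qquad\xi\in V,$$

for a nonnegative function $f_\ell$ on $\{t_0,\dots,t_L\}$.

Call $\ell$ a *$j$-witness* if $t_j$ is the smallest point, or $t_{j-1}$ is the largest point, at which $f_\ell$ is positive. Each $\ell$ is a $j$-witness for at most two values of $j$.

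Fix $j$ and two scenarios $k\ne k'$. Choose $S$ of size $m_j$ containing $k$ but not $k'$. By (4.1) and Farkas' lemma, there are $\nu_0,\dots,\nu_N\ge0$ with

$$\psi_S(\xi)=\nu_0+\sum_{\ell=1}^N\nu_\ell f_\ell(\xi_{k(\ell)}),\qquad\xi\in V.$$

The left side vanishes whenever the entries below $t_j$ occupy $S$. Thus $\nu_0=0$. Also, if $\nu_\ell>0$, then $f_\ell$ vanishes on $\{t_0,\dots,t_{j-1}\}$ when $k(\ell)\in S$, and on $\{t_j,\dots,t_L\}$ when $k(\ell)\notin S$.

Take one such arrangement with $\xi_k=t_{j-1}$ and $\xi_{k'}=t_j$, and exchange these two entries. Then $\psi_S$ becomes positive. Some term with $k(\ell)\in\{k,k'\}$ must become positive, and its index $\ell$ is a $j$-witness.

This holds for every pair $k\ne k'$. For each $j$, therefore, at least $M-1$ scenarios are of the form $k(\ell)$ for a $j$-witness $\ell$. Summing over $j$ gives $2N\ge(M-1)L$. □

On this instance, the original program has $ML+O(M+L)$ inequalities. Its order is thus the best possible among symmetric formulations.

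## 5 Applications

### 5.1 A Known Utility Function

For ordinary expected utility, Corollary 3.5 and Theorem 4.1 determine the optimal size.

**Corollary 5.1** *Let $u\in\mathfrak U_2$ have exactly $L\ge2$ linear pieces, with arbitrary real break points and slopes. For $M\ge L\log_2L$ equally likely scenarios, the smallest formulation of $\mathcal H$ for $\mathcal U=\{u\}$ has size between $M\log_2(L+1)$ and $CM\log_2L$, where $C$ is an absolute constant.*

One scenario by itself can cost much more than $\log L$. Theorem 3 of Fiorini et al. (2012) states that a convex $n$-gon with algebraically independent vertex coordinates needs at least $\sqrt{2n}$ inequalities. Choose $L+1$ such vertices along an increasing, strictly concave chain, and normalize the two axes to obtain a utility $u$. For $M=1$, the polygon is $\mathcal H$ cut by one inequality. Hence $\mathcal H$ needs at least $\sqrt{2L+2}-1$ inequalities.

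For these utilities, modeling many scenarios together lowers the cost per scenario from at least order $\sqrt L$ to order $\log L$. Liu (2026) recently showed that sharing can also save inequalities in Cartesian products of polytopes. Our statement concerns only the sum of the utilities, and gives no bound for the product of the individual hypographs.

### 5.2 Stochastic Dominance and Conditional Value-at-Risk

For $0<\alpha\le1$, let

$$\mathrm{CVaR}_\alpha(\xi):=\max_\tau\{\tau-\alpha^{-1}\mathbb E[(\tau-\xi)^+]\}.$$

The maximum is attained at the lower $\alpha$-quantile of $\xi$ (Rockafellar and Uryasev (2002)).

**Corollary 5.2** *Let $\xi$ have $M$ scenarios with $B$-bit probabilities, and let $L\ge2$. Each of the following has a formulation of size $O(B(M\log L+L\log^2L))$:*

1. *second order dominance of $\xi$ over a fixed benchmark with $L$ atoms, whose locations and probabilities are arbitrary reals;*
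2. *the constraints $\eta_j\le\mathrm{CVaR}_{\alpha_j}(\xi)$, $j=1,\dots,L$, in the variables $(\xi,\eta)$, for fixed real levels $0<\alpha_1<\dots<\alpha_L\le1$.*

Proof: Let $t_1<\dots<t_L$ be the atoms of the benchmark $\hat\xi$. Dominance is equivalent to $\mathbb E[(t_j-\xi)^+]\le\mathbb E[(t_j-\hat\xi)^+]$ for all $j$ (Dentcheva and Ruszczyński (2003)). Part 1 follows by fixing $t$ and $h$ in Theorem 3.4.

For part 2, leave $t$ variable and add $\eta_j\le t_j-h_j/\alpha_j$. The ordering of the $t_j$ loses nothing, because quantiles are nondecreasing in the level. □

For equally likely scenarios, Goemans's construction already gives formulations of size $O(M\log M+L)$ for these two sets. The new case is that of unequal probabilities, where replicating scenarios could multiply their number by about $2^B$.

### 5.3 Explicit Sizes

Let $M=L=2^r$, and use Batcher's networks in a single copy of (3.2). Sorting takes $(r^2-r+4)2^{r-2}-1$ comparators, and each of the $r$ merges takes $r2^r+1$ (Knuth (1998), Section 5.3.4). There are two inequalities per comparator and $2L$ more in (3.2d).

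Table 1: Size of the Shortfall Constraints for Equally Likely Scenarios

| $M=L$ | Pairs $ML$ | Inequalities in (3.2) |
|---:|---:|---:|
| 64 | 4,096 | 5,834 |
| 256 | 65,536 | 40,974 |
| 1,024 | 1,048,576 | 254,994 |
| 4,096 | 16,777,216 | 1,466,390 |

The new system offers no saving on small instances. Table 1 counts constraints, and we make no claim about solver running times.

## 6 Conclusions

Robust decision making over a piecewise linearly specified risk-averse utility set does not require a variable for every pair of a scenario and a break point. With equally likely scenarios, size $O(M\log L+L\log^2L+m)$ suffices for all real break points. This order is optimal in the worst case when $M\ge L\log_2L$ and $m=O(M\log L)$. When $M\ge\max\{9,L+3\}$, no symmetric formulation achieves a worst-case size below order $ML$.

Two questions are not settled here. Our exact formulation for unequal probabilities depends on their bit length, and we give no exact near-linear bound for arbitrary real probabilities. We also do not know whether the term $L\log^2L$ can be reduced to $L\log L$.
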